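\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\newcommand{\pfof}[1]{\bigskip\noindent\textbf{\underline{Proof of Equation \eqref{#1}}}\par\smallskip}

\begin{document}
\title{Optimal estimation for the stochastic block model\\ with any fixed pattern of missing links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimality results for the stochastic block model with missing links usually assume that pairs of nodes are sampled uniformly. We allow any fixed set of observed pairs. The labels are i.i.d., the community proportions are bounded below, and the connection probabilities are arbitrary unknown numbers in $[0,\rho]$. Let $\mu$ be the least cost of making the graph of observed pairs disconnected or bipartite, when deleting a node costs $1$ and deleting a pair costs $\eps^2/\rho$. We construct an estimator of all connection probabilities, observed or not, whose largest error exceeds $\eps$ with probability at most $n^Ce^{-c\mu}$. For at least three communities and $\eps\le\rho/8$, every estimator fails with probability at least $ce^{-C\mu}$ in some model. Hence $\mu$ is the minimax error exponent, up to constants, for every pattern with $\mu\geq C\log n$. We deduce that the global maximizer of the mean-field variational objective recovers $\eps$-separated communities exactly on every such pattern. The results are statistical: we do not give a polynomial-time algorithm.
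\end{abstract}

\section{Introduction}

Estimation in the stochastic block model is well understood when the network is observed completely or uniformly at random. The minimax rates for the matrix of connection probabilities were found in \cite{GLZ,KTV,GLMZ}. Variational estimators were analysed in \cite{CDP,BCCZ}, under random sampling in \cite{MT}, and recently as algorithms in \cite{LWY}. Gaucher and Klopp \cite{GK} joined these two subjects. They proved that a variational estimator recovers the labels and attains the minimax rate in a fixed dense model whose communities have distinct expected degrees, if each pair is observed independently with probability $p\gg\log(n)/n$.

The applications that motivate this theory rarely produce uniform samples. An experiment may test a few proteins against all others, sensors record only nearby contacts, and data sets are assembled from overlapping surveys. Whole regions of the adjacency matrix are then never observed, and these are the regions where link prediction is wanted. The bounds of \cite{GKmle} allow unequal sampling probabilities, but they weight the loss by these probabilities and so give no control there. We ask which patterns allow all missing links to be predicted, and with what accuracy.

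Answers are known for special models. If each observation is a noisy group difference of two labels, recovery on a general graph is governed by its edge cuts \cite{ABBS,CSG}. Additive and rank-one matrices can be estimated along paths and flows \cite{CXY}. In these models, a noiseless observation and the label of one endpoint determine the other label. This fails for a general block model. A similar property, called distinctness, is assumed in \cite{GGNW} to obtain sharp thresholds on geometric patterns; see also \cite{GJ}. Other results on deterministic matrix completion use spectral conditions on the pattern \cite{LMSH}. Finally, Vill\'anyi \cite{V} proved that highly connected graphs are rigid, and \cite{GJJV} gives related conditions for completing low-rank matrices. These theorems suggest that connectivity should suffice, but they concern generic matrices observed without noise. A block matrix is not generic, and each observed entry gives only one bit.

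\subsection{Contribution and outline}

In Section \ref{sec:model} we define a weighted connectivity $\mu_t$ of the pattern. We consider $k\ge3$ communities with i.i.d.\ labels and proportions bounded below. We show that $\mu_t$ is, up to constants, the minimax error exponent for entrywise estimation whenever $\mu_t\ge C\log n$. The pattern is otherwise arbitrary, the network may be sparse, and the communities need not be separated. The upper bound also holds for $k=2$. In Section \ref{sec:var} we treat the variational estimator of \cite{GK} for separated communities. Section \ref{sec:ex} gives examples, and the proofs are in Appendix \ref{app}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $z\sim z'$ if two label functions induce the same partition. The Frobenius norm is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the largest absolute entry. Entropy, mutual information, Kullback--Leibler divergence and total variation distance are denoted by $H$, $I$, $\KL$ and $\TV$.

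Throughout, $k\ge2$, and $\alpha_0\in(0,1/k]$ is a lower bound on the community proportions. The positive constants $c,C$ depend only on $\alpha_0$ and may change between occurrences. They always satisfy $c\ge\alpha_0^K$ and $C\le\alpha_0^{-K}$ for an absolute constant $K$, so $k$ is allowed to grow with $n$.

\section{Minimax estimation in the stochastic block model with missing links}\label{sec:model}

\subsection{Network model and missing data scheme}

Let $n\ge3$ and $\rho\in(0,1]$. Let $\mathcal P_\rho$ be the set of pairs $(\alpha,Q)$, where $\alpha$ is a probability vector on $[k]$ with entries at least $\alpha_0$, and $Q\in[0,\rho]^{k\times k}$ is symmetric. For a label function $z$, let $\Theta(Q,z)$ be the $n\times n$ matrix with off-diagonal entries $Q_{z(i)z(j)}$ and zero diagonal.

Under $(\alpha^*,Q^*)\in\mathcal P_\rho$, the labels $z^*(i)$ are i.i.d.\ with law $\alpha^*$, and $\Theta^*=\Theta(Q^*,z^*)$. Given $z^*$, the variables $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Theta^*_{ij}$.

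\paragraph{Missing observations scheme}
The pattern is a known simple graph $X=([n],E)$, and we observe $A=(A_e)_{e\in E}$. Random patterns independent of the labels and links are covered by conditioning. We write $N(v)$ and $d_v$ for the neighbourhood and degree of $v$ in $X$, and $d_{\min}$ and $\bar d$ for the minimum and average degrees.

A \emph{cut} is a pair $(W,F)$, with $W\subset[n]$ and $F\subset E$, whose deletion leaves a disconnected or bipartite graph. Graphs with at most two nodes count as bipartite. For $t\in(0,1]$, define
\begin{equation}
\mu_t=\min\big\{|W|+t|F| : (W,F)\text{ is a cut of }X\big\}.
\end{equation}
Let $\kappa$ be the least $|W|$ among cuts with $F=\emptyset$. A pair in a cut can always be replaced by one of its endpoints (for a bridge, take the endpoint on the larger side). Also, the pairs containing a given node form a cut. Therefore
\begin{equation}\label{basic}
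t\kappa\le\mu_t\le\min(\kappa,td_{\min}),\qquad \mu_{at}\ge a\mu_t\quad\text{for }0<a\le1 .
\end{equation}

\subsection{Penalized least squares estimator}

Fix an accuracy $\eps\in(0,\rho]$, and put $J=k(k+1)+1$ and $\beta=\alpha_0/2$. Call $z:[n]\to[r]$ \emph{balanced} if $r\le k$ and its class sizes $n_1,\dots,n_r$ are at least $\beta n$. Let $\pen(z)=\sum_an_a\log(n/n_a)$. For $s=0,\dots,J-1$, consider the shifted grid
\[
G_s=\eps(\mathbb Z+s/J)\cap[-\eps,\rho+\eps].
\]
Let $\widehat\Theta^{(s)}=\Theta(\widehat Q,\widehat z)$, where $(\widehat Q,\widehat z)$ minimizes
\begin{equation}\label{crit}
\sum_{ij\in E}\big(A_{ij}-Q_{z(i)z(j)}\big)^2+72J\rho\,\pen(z)
\end{equation}
over balanced $z$ and symmetric $Q$ with entries in $G_s$. The estimator $\widehat\Theta_\eps$ is the entrywise median of these $J$ matrices.

\begin{thm}\label{upper}
For every pattern $X$ and every $\eps\in(0,\rho]$, with $t=\eps^2/\rho$,
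\[
\sup_{\mathcal P_\rho}\P\big(\|\widehat\Theta_\eps-\Theta^*\|_\infty>\eps\big)\le n^Ce^{-c\mu_t}.
\]
\end{thm}

\begin{thm}\label{lower}
Let $k\ge3$. For every pattern $X$ and every $\eps\in(0,\rho/8]$, with $t=\eps^2/\rho$,
\[
\inf_{\widehat\Theta}\sup_{\mathcal P_\rho}\P\big(\|\widehat\Theta-\Theta^*\|_\infty>\eps\big)\ge k^{-2}e^{-256(\mu_t+1)}.
\]
\end{thm}

Thus, for $k\ge3$, $\eps\le\rho/8$ and $\mu_t\ge C\log n$, the minimax failure probability lies between $e^{-C\mu_t}$ and $e^{-c\mu_t}$.

Each ingredient of $\mu_t$ corresponds to an obstruction. A pair across a cut carries information of order $t$ about how the labels on the two sides match. With constant probability, a node belongs to a community that carries no such information, however large its degree. On a bipartite pattern, assortative and disassortative models cannot be distinguished.

The independence of the labels and the pattern is needed. If $X$ is complete tripartite with equal parts and the communities are these parts, then $\kappa$ is of order $n$, but no pair within a community is observed.

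We next give rates in expectation.

\begin{cor}\label{rates}
For every pattern with $\kappa\ge1$, there is an estimator such that
\[
\sup_{\mathcal P_\rho}\E\, n^{-2}\|\widehat\Theta-\Theta^*\|_2^2\le\sup_{\mathcal P_\rho}\E\|\widehat\Theta-\Theta^*\|_\infty^2\le C\rho\min\Big(\rho,\frac{\log n}{\kappa}\Big).
\]
Conversely, let $n\ge C$.
\begin{enumerate}
\item[(i)] For every pattern, $\inf_{\widehat\Theta}\sup_{\mathcal P_\rho}\E\|\widehat\Theta-\Theta^*\|_\infty^2\ge c\rho\min(\rho,\log(n)/\bar d)$.
\item[(ii)] For every integer $1\le h\le\sqrt n$, there is a pattern with $\kappa\ge h$ such that
\[
\inf_{\widehat\Theta}\sup_{\mathcal P_\rho}\E\, n^{-2}\|\widehat\Theta-\Theta^*\|_2^2\ge c\rho\min(\rho,\log(n)/h).
\]
\end{enumerate}
\end{cor}

By (i), the entrywise rate is optimal on every pattern with $\kappa\asymp\bar d$. By (ii), the logarithm cannot in general be removed even in Frobenius norm, although it is absent from the Frobenius rate under uniform sampling \cite{GLMZ}.

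\paragraph{Idea of the proof}
The labelings that fit the data about as well as $z^*$ are not described by cuts of $X$, so the union bound of \cite{CSG} does not apply. We instead use some nodes as probes of the others. Once the label of a probe is integrated out, its row of data is a mixture indexed by the labels of its neighbours. Our main step, Equation \eqref{comp}, compares this mixture with an ideal probe, which reports noisy labels of its neighbours up to an unknown permutation. The real probe gives at least a constant fraction of the information of the ideal one. This holds under every prior for which all communities are well represented among the neighbours. We can therefore replace the probes one at a time, and for ideal probes the errors are described by cuts.

This kind of comparison of channels is due to K\"orner and Marton \cite{KM}. A related comparison gives impossibility results on graphs in \cite{PW}; here it gives an upper bound.

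\section{Variational approximation to the maximum likelihood estimator}\label{sec:var}

\subsection{Definition of the estimator}

For $\theta=(\alpha,Q)$, let $P_\theta(z,A)$ be the joint probability of the labels and the observed entries. For a product distribution $\tau=\otimes_i\tau^i$ on $[k]^n$, the mean-field objective is
\[
\mathcal J(\tau,\theta)=\sum_z\tau(z)\log\frac{P_\theta(z,A)}{\tau(z)} .
\]
Let $(\widehat\tau,\widehat\theta)$ be a global maximizer. Here $\tau$ ranges over all product distributions, and $\theta$ over $\mathcal P_1$ or any closed subset containing the true parameter. As in \cite{GK}, let $\widehat z^{VAR}(i)$ be a mode of $\widehat\tau^i$. The matrix $\widehat\Theta^{VAR}$ is obtained by averaging the observed entries over each block of $\widehat z^{VAR}$, with $0/0=0$ and zero diagonal. This estimator uses neither $\rho$ nor $\eps$.

\subsection{Convergence rates of the variational estimator}

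\begin{thm}\label{var}
Let $(\alpha^*,Q^*)\in\mathcal P_\rho$. Assume that $\delta=\min_{a\ne b}\max_{l}|Q^*_{al}-Q^*_{bl}|>0$, and put $t=\delta^2/\rho$. For every pattern with $E\neq\emptyset$,
\[
\P\big(\widehat z^{VAR}\not\sim z^*\big)\le n^Ce^{-c\mu_t}
\qquad\text{and}\qquad
\E\|\widehat\Theta^{VAR}-\Theta^*\|_\infty^2\le\frac{C\rho}{|E|}+n^Ce^{-c\mu_t}.
\]
\end{thm}

In particular, the variational estimator recovers the labels with high probability on every pattern with $\kappa\delta^2/\rho\ge C\log n$. Its risk is then $O(\rho/|E|)$, as if the labels were known. The expected degrees of the communities need not be distinct, and sparsity and missing links may occur together.

\section{Examples}\label{sec:ex}

\paragraph{Uniform sampling}
Suppose that pairs are observed independently with probability $p\gg\log(n)/n$. With probability tending to one, the vertex connectivity equals the minimum degree \cite{BT}, which exceeds $np/2$. By a union bound, there is also no independent set of size $n/4$. Hence $\kappa\ge np/2$. For $Q^*=\rho Q^0$, with $Q^0$ fixed and having distinct rows, Theorem \ref{var} applies when $np\rho\gg\log n$. This includes the two regimes $\rho\asymp1$ and $p=1$ studied in \cite{GK}.

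\paragraph{Node sampling and local sampling}
Let $3\le h<n/2$. Suppose that we observe all pairs meeting a set of $h$ nodes, or all pairs within distance $h$ on a cycle. In both cases $\kappa\ge h-2$ and $\bar d\le2h$. The minimax squared entrywise risk is therefore of order $\rho\min(\rho,\log(n)/h)$.

\paragraph{Merging two surveys}
Consider two completely observed groups of equal size, and let $h\le n/4$. If the groups are disjoint and joined by $h$ disjoint observed pairs, then $\mu_t=th$. If instead they share $h$ nodes, then $\mu_t\asymp\min(h,tn)$. For fixed $\alpha_0$, sharing $C\log n$ nodes thus gives the entrywise rate of complete observation. Reaching that accuracy with failure probability $1/n$ through disjoint pairs requires a number of pairs of order $n$, when $k\geq3$ and $n\rho\gg\log n$.

\section{Conclusion}

For block models with random labels and at least three communities of non-negligible size, one cut quantity gives the order of the minimax error exponent on every pattern where it exceeds $C\log n$. The same quantity controls the variational estimator for separated communities. We leave open the sharp constants, the range $\mu_t<C\log n$, and whether Theorem \ref{upper} can be attained in polynomial time.

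\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{upper}}

Write $\mu=\mu_t$, and call a quantity \emph{negligible} if it is at most $n^Ce^{-c\mu}$. We may assume that $\mu\ge C_0\log n$, where $C_0$ is a large constant chosen last, since otherwise the theorem is trivial. By \eqref{basic}, we then have $n\ge d_{\min}\ge\mu\geq C_0$ and $t\ge1/n$. Put
\[
\sigma^2=36J^2\rho,\qquad u=\eps^2/\sigma^2 .
\]
Then $n^{-2}\le u\le1/2$ and $ud_{\min}\ge\mu_u\ge c\mu$.

Consider a random variable with at most $\exp(n^C)$ values. It can be decoded with negligible error if and only if its conditional entropy is negligible. One direction is Fano's inequality. The other follows from $1-\max_xp_x\le H(p)$.

We first state the six steps of the proof, and then prove them in turn.

\paragraph{Percolation}
Independently, give each node type $1$ with probability $p_1$, give it type $2$ with probability $p_2$, or delete it. Keep each pair of $E$ with probability $u$. Let $\Gamma$ be the graph of typed nodes and kept pairs joining different types. With $p=\min(p_1,p_2)$, we show that
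\begin{equation}\label{perc}
\P(\Gamma\text{ is empty or disconnected})\le4n\exp(-p^2\mu_u/16).
\end{equation}

\paragraph{A Gaussian model}
Fix a shift $s$, and note that $|G_s|\le n$. Let $\mathcal N$ be the set of parameters $\theta=(\alpha,Q)$ with $r\le k$ classes such that the numbers $n\alpha_a$ are integers at least $\beta n$, and $Q$ is symmetric with entries in $G_s$ and distinct rows. Then $|\mathcal N|\le n^C$. Under $\P_\theta$, the labels $z(i)$ are i.i.d.\ with law $\alpha$, and we observe
\[
Y_e=\Theta(Q,z)_e/\sigma+g_e,\qquad e\in E,
\]
where the $g_e$ are independent standard Gaussian variables.

Assign each node independently and uniformly to one of three sets $T,U,U'$, and let $N_v=N(v)\cap T$. Call $y:T\to[r]$ \emph{regular} if, for every node $v$, it takes each value in $[r]$ at least $\beta d_v/6$ times on $N_v$. By Chernoff's bound, the restriction $z_T$ is regular except with negligible probability.

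Given the split and $z_T=y$, the rows $Y_v=(Y_{vj})_{j\in N_v}$, $v\notin T$, are independent, with laws
\[
P_v^{\theta,y}=\sum_a\alpha_a\,\mathrm N(m_a,\mathrm{Id}),\qquad m_a=(Q_{a\,y(j)}/\sigma)_{j\in N_v}.
\]
Let $D_v(y,y')$ be the least number of nodes that must be removed from $N_v$ for $y$ and $y'$ to induce the same partition on the rest. For $\theta,\theta'\in\mathcal N$ and corresponding regular $y,y'$, we show that
\begin{equation}\label{sep}
\TV\big(P_v^{\theta,y},P_v^{\theta',y'}\big)^2\ge c\min\big(1,uD_v(y,y')\big).
\end{equation}

\paragraph{Ideal observations}
Fix $\theta\in\mathcal N$, and let $e_1,\dots,e_r$ be the canonical basis of $\mathbb R^r$. For a uniform permutation $\pi_v$ of $[r]$ and standard Gaussian vectors $g'_{vj}$, all independent, define
\[
S_v=\big(\sqrt u\,e_{\pi_v(y(j))}+g'_{vj}\big)_{j\in N_v}.
\]
We show that there is a constant $C_2\geq1$ such that, for \emph{every} distribution of $y$ on regular labelings,
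\begin{equation}\label{comp}
I(y;S_v)\le C_2\,I(y;Y_v).
\end{equation}
Independently for each $v\in U$, let $S_v'=S_v$ with probability $1/C_2$, and let $S'_v$ be a blank symbol otherwise. Then $I(y;S_v')\le I(y;Y_v)$. Taking $y=z_T$, we construct a function $\widetilde y$ of the split and of $(S'_v)_{v\in U}$ such that
\begin{equation}\label{ideal}
\P_\theta(\widetilde y\not\sim z_T)\le n^Ce^{-c\mu}.
\end{equation}
From these facts we obtain a randomized decoder $\widetilde\Theta(Y)$, which does not depend on $\theta$, such that
\begin{equation}\label{gauss}
\max_{\theta\in\mathcal N}\P_\theta\big(\widetilde\Theta\ne\Theta(Q,z)\big)\le n^Ce^{-c\mu}.
\end{equation}

\paragraph{Return to the network}
Call $s$ \emph{good} if every entry of $Q^*$ is within $\frac\eps2(1-\frac1J)$ of $G_s$. For a good shift, let $\bar Q$ be the rounding of $Q^*$ to $G_s$. We show that
\begin{equation}\label{transfer}
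\P\big(\widehat\Theta^{(s)}\ne\Theta(\bar Q,z^*)\big)\le n^Ce^{-c\mu}.
\end{equation}
An entry prevents $s$ from being good only if its distance to a midpoint of that grid is less than $\eps/(2J)$. Midpoints of different grids are at least $\eps/J$ apart, so each entry rules out at most one shift. There are $k(k+1)/2<J/2$ entries, hence a majority of the shifts are good. By \eqref{transfer}, the median is within $\eps/2$ of $\Theta^*$ except with negligible probability. This proves Theorem \ref{upper}.

\pfof{perc}
This is a variant of the vertex sampling theorem of \cite{CGGHK}. We prove it by a local modification argument in the manner of \cite{AG}. Let $\Phi$ be the number of components of $\Gamma$.

The double cover of $X$ has nodes $(v,\ell)\in[n]\times\{1,2\}$, with $(v,1)$ adjacent to $(w,2)$ when $vw\in E$. For $x=(v,\ell)$, define a set $K(x)$ of components of $\Gamma$ as follows. If $v$ has type $\ell$, it consists of the component of $v$. Otherwise, it consists of the components containing a node $w$ of type $3-\ell$ such that $vw$ is kept. Let $\mathcal F$ be the set of edges $xx'$ of the double cover with $K(x)\cap K(x')=\emptyset$. We claim that
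\begin{equation}\label{count}
\mu_u\Phi\,\mathbf 1\{\Phi\ge2\}\le2\sum_x(|K(x)|-1)_++2u|\mathcal F| .
\end{equation}

Assume that $\Phi\ge2$, and fix a component $\gamma$. Partition the double cover into $R=\{x:K(x)=\{\gamma\}\}$, $R'=\{x:\gamma\notin K(x)\}$, and the remainder $W_\gamma$. Both $R$ and $R'$ are nonempty. Let $F_\gamma\subset\mathcal F$ be the set of edges between them, and let $(W,F)$ be the projection of $(W_\gamma,F_\gamma)$ to $X$.

Suppose that $(W,F)$ is not a cut. The remaining graph $X'$ is then connected and not bipartite. Its double cover is connected, so it lies inside $R$ or inside $R'$. Take $(v,\ell)$ in the other set. Then $v\in W$, and all pairs from $v$ to $X'$ are in $F$, so $(W\setminus\{v\},F)$ is a cut. In either case, $\mu_u\le|W_\gamma|+u|F_\gamma|$. Now sum over $\gamma$. A node $x$ is counted only if $|K(x)|\ge2$, and then $|K(x)|$ times. An edge is counted at most twice. This proves \eqref{count}.

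Multiply the probabilities $p_1,p_2,u$ by $\eta\in[1/2,1]$, and put $\phi(\eta)=\E\Phi-1$. Let $m(v,\ell)$ be the number of components of $\Gamma-v$ containing a node $w$ of type $3-\ell$ with $vw$ kept. Call $e\in E$ pivotal if its endpoints have types $1$ and $2$ and are not connected in $\Gamma-e$. Differentiating the product measure gives
\[
\phi'(\eta)=\sum_{v,\ell}p_\ell\,\E[1-m(v,\ell)]-u\sum_e\P(e\text{ is pivotal}).
\]
We have $(m(x)-1)_+\ge(|K(x)|-1)_+$ and $\P(m(x)=0)\le(1-pu/4)^{d_{\min}}\le e^{-p\mu_u/4}$.

Suppose that $(v,1)(w,2)\in\mathcal F$. Resetting the types of $v,w$ to $1,2$ makes $vw$ pivotal. Indeed, the interior of any other simple path from $v$ to $w$ would lie in a component belonging to $K(v,1)\cap K(w,2)$. The event that $vw$ is pivotal after this reset is independent of the types of $v$ and $w$. Hence $\sum_e\P(e\text{ is pivotal})\ge(p^2/4)\E|\mathcal F|$. With \eqref{count}, this gives
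\[
\phi'\le-(p^2\mu_u/8)\,\phi+ne^{-p\mu_u/4}.
\]
Since $\phi(1/2)\le n$, we get $\phi(1)\le2ne^{-p^2\mu_u/16}$. Finally, $\P(\Phi\ne1)\le\phi(1)+2\P(\Phi=0)$ and $\P(\Phi=0)\le e^{-pn}$.

\pfof{sep}
Denote the two laws by $P,P'$ and their component means by $m_a,m'_b$. Put $D=uD_v(y,y')$. By symmetry, assume that the numbers of classes satisfy $r\ge r'$. We also prove that, for some constant $C_1\ge1$,
\begin{equation}\label{tail}
D\ge C_1\ \Longrightarrow\ \text{there is an event $B$ with }P(B)\ge\beta/2\text{ and }P'(B)\le e^{-cD}.
\end{equation}

All coordinates of all means lie on one grid of spacing $\sqrt u$. By regularity and the distinctness of the rows, two means of the same mixture are at squared distance at least $\Lambda=u\beta d_v/6\ge c\mu$. Let $h=\max_a\min_b\|m_a-m_b'\|$.

We first show that $h^2\ge cD$. If $h^2\ge\Lambda/4$, this follows from $D\le ud_v$. Otherwise, the map $f$ sending $a$ to the index of a nearest $m'_b$ is injective, hence bijective. Remove the coordinates at which $m_a$ and $m'_{f(a)}$ differ for some $a$. There are at most $kh^2/u$ of them. We have $y(j)=y(l)$ if and only if $m_a(j)=m_a(l)$ for all $a$, and likewise for $y'$. So the partitions agree on the remaining coordinates, and $D\le kh^2$.

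Let $a$ attain the maximum defining $h$, and put $h_0^2=8\log(4k/\beta)$. Suppose that $h\ge h_0$. Let $B$ be the set of points closer to $m_a$ than to every $m'_b$. The Gaussian tail bound gives
\[
P(B)\ge\beta(1-ke^{-h^2/8})\ge\beta/2,\qquad P'(B)\le e^{-h^2/8}\le\beta/4 .
\]
This proves \eqref{tail}, and also \eqref{sep} in this case.

If $h=0$, then $D=0$. It remains to treat $0<h<h_0$, in which case $h\ge\sqrt u\ge1/n$. Let $m'_b$ be nearest to $m_a$, and let $\varphi,\varphi'$ be the Gaussian densities centred at $m_a,m'_b$. Every other mean of either mixture is at distance at least $\sqrt\Lambda-h_0$ from $m_a$, and $\sqrt\Lambda\ge6h_0$ for $C_0$ large. Let $B_0$ be the set of points closer to $m_a$ than to all these other means. Each of $\varphi,\varphi'$ has mass at most $2ke^{-\Lambda/32}$ outside $B_0$. Every other component has mass at most $e^{-\Lambda/32}$ inside $B_0$. Thus
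\[
\|P-P'\|_1\ge\|\alpha_a\varphi-\alpha'_b\varphi'\|_1-Ce^{-\Lambda/32}.
\]
The norm on the right is at least $|\alpha_a-\alpha'_b|$, and also at least $\alpha_a\|\varphi-\varphi'\|_1-|\alpha_a-\alpha_b'|$. Averaging these bounds shows that it is at least $c\min(1,h)\ge c/n$. For $C_0$ large, the remainder is less than half of this. Equation \eqref{sep} follows.

\pfof{comp}
Write $I=I(y;Y_v)$, $P^y=P_v^{\theta,y}$, and $S^y$ for the law of $S_v$ given $y$. The law $S^y$ is unchanged when the values of $y$ are permuted. After a suitable permutation, $y$ and $y'$ differ at no more than $D_v(y,y')$ nodes of $N_v$. By convexity,
\begin{equation}\label{kl}
\KL(S^y\|S^{y'})\le uD_v(y,y').
\end{equation}

\emph{A bound with an additive constant.}
Let $\bar Y=(Y^{(a)})_{a\le r}$, where the $Y^{(a)}\sim\mathrm N(m_a,\mathrm{Id})$ are independent of each other and of $S_v$ given $y$. Revealing $z(v)$ adds at most $\log k$ to the information, so
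\[
I+\log k\ge\sum_a\alpha_aI(y;Y^{(a)})\ge\beta I(y;\bar Y).
\]
For a bounded random vector $m$ and an independent standard Gaussian vector $g$, the identity of \cite{GSV} states that $I(m;m+g)=\frac12\int_0^1\mathrm{mmse}(\gamma)\,d\gamma$. Here $\mathrm{mmse}(\gamma)=\E\|m-\E[m\mid\sqrt\gamma m+g]\|^2$, which is nonincreasing. Apply this to $m=(m_a)_a$, and let $y'$ be an independent draw from the posterior given $\bar Y$. Since the columns of $Q$ are distinct,
\[
I(y;\bar Y)\ge\tfrac14\E\|m(y)-m(y')\|^2\ge\tfrac u4\E D_v(y,y').
\]
By convexity and \eqref{kl}, $I(y;S_v\mid\bar Y)\le u\E D_v(y,y')$. Hence, for every distribution of $y$,
\begin{equation}\label{additive}
I(y;S_v)\le5I(y;\bar Y)\le C\big(I(y;Y_v)+1\big).
\end{equation}
This proves \eqref{comp} when $I\ge1/e$. If $I=0$, then \eqref{sep} and \eqref{kl} give $I(y;S_v)=0$.

\emph{Small information.}
Let $0<I<1/e$ and $L=\log(1/I)$. Let $\bar P$ be the marginal law of $Y_v$. Choose $y_0$ in the support with $\KL(P^{y_0}\|\bar P)\le I$, and put $D=uD_v(y,y_0)$. Pinsker's inequality gives $\E\TV(P^y,P^{y_0})^2\le2I$. By \eqref{sep},
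\begin{equation}\label{trunc}
\E\min(1,D)\le CI .
\end{equation}
Suppose that $D\ge C_1$, and let $B$ be the event in \eqref{tail} for $P=P^y$ and $P'=P^{y_0}$. The squared Hellinger distance is at most the Kullback--Leibler divergence, so $\bar P(B)\le2P^{y_0}(B)+2I\le4e^{-\min(cD,L)}$. By data processing,
\[
\KL(P^y\|\bar P)\ge P^y(B)\log\frac1{\bar P(B)}-\log2\ge c\min(D,L)-C .
\]
Integrate this over $\{D\ge C_1\}$, which has probability at most $CI$ by \eqref{trunc}. On the complement, use \eqref{trunc} directly. We obtain
\[
\E\min(D,L)\le CI .
\]
Let $\zeta=\mathbf 1\{D>L\}$ and $q=\E\zeta\le CI/L$. Then
\[
I(y;S_v)\le H(\zeta)+(1-q)I(y;S_v\mid\zeta=0)+qI(y;S_v\mid\zeta=1).
\]
The first term is at most $q+q\log(1/q)\le q+qL+I\le CI$. Using $S^{y_0}$ as a reference law and \eqref{kl}, the second is at most $\E[D\mathbf 1\{D\le L\}]\le CI$. By \eqref{additive}, the third is at most $Cq\,(I(y;Y_v\mid\zeta=1)+1)\le C(I+q)\le CI$. This proves \eqref{comp}.

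\pfof{ideal}
Let $U_0$ be the set of nodes of $U$ whose output is not blank, and let $T_b=\{j\in T:z(j)=b\}$. These sets are nonempty except with negligible probability. Let $\Gamma_b$ be the bipartite graph of observed pairs between $T_b$ and $U_0$, and let $\lambda_b$ be its edge connectivity.

If each edge of $\Gamma_b$ is kept with probability $u$, the result is disconnected with probability at least $(1-u)^{\lambda_b}\ge e^{-2u\lambda_b}$. Apply \eqref{perc} with $p_1=\alpha_b/3$ and $p_2=1/(3C_2)$, and then Markov's inequality. Except with negligible probability, $u\lambda_b\ge c\mu$ for all $b$. We condition on graphs with this property, on $y=z_T$, and on the permutations $\pi_v$.

We use the cut counting theorem \cite{KS}. In a graph with at most $n$ nodes and edge connectivity $\lambda>0$, for each integer $m\ge1$, at most $n^{2m}$ bipartitions are crossed by $m\lambda$ or fewer edges. Write $\partial S$ for the set of edges leaving $S$. Summing over nonempty proper sets of nodes of $\Gamma_b$, we find that
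\[
Z_b=\sum_Se^{-u|\partial S|/8}\le\sum_{m\ge1}2n^{2m+2}e^{-mu\lambda_b/8}
\]
is negligible and at most $1$.

Estimate $(y,(\pi_v)_{v\in U_0})$ by least squares, and let $\widetilde y$ be the first component. To a competitor $(y',(\pi'_v))$, associate a colouring $f_b$ of each $\Gamma_b$:
\[
f_b(j)=y'(j)\quad(j\in T_b),\qquad f_b(v)=(\pi'_v)^{-1}\pi_v(b)\quad(v\in U_0).
\]
These colourings determine the competitor. If they are all constant, then $y'\sim y$.

An edge $vj$ of $\Gamma_b$ has endpoints of different colours exactly when $\pi'_v(y'(j))\ne\pi_v(y(j))$. Each such edge adds $2u$ to the squared distance between the two mean vectors. There are $\frac12\sum_{a,b}|\partial f_b^{-1}(a)|$ such edges. So the competitor fits at least as well as the truth with probability at most $\prod_{a,b}\exp(-u|\partial f_b^{-1}(a)|/8)$.

Sum over the $r^2$ sets $f_b^{-1}(a)$, of which at least one is nonempty and proper. With $Z=\max_bZ_b$, the error probability is at most $(2+Z)^{r^2}-2^{r^2}\le k^23^{k^2}Z$, which is negligible.

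\pfof{gauss}
\emph{A short list.}
For a regular $y$, let $\omega(y)$ record the first node of each class $1,\dots,r$. It takes at most $n^k$ values, and together with the partition it determines $y$.

Work under $\P_\theta$, conditionally on the event that $y=z_T$ is regular. This event has probability at least $1/2$. Include the split in all conditionings. Replace $Y_v$ by $S'_v$, for one $v\in U$ at a time. Given $\omega(y)$ and the outputs of the other nodes, the law of $y$ is supported on regular labelings. The channels from $y$ to $Y_v$ and to $S'_v$ are unchanged by this conditioning. By \eqref{comp}, no replacement decreases the conditional entropy of $y$. Therefore
\[
H\big(y\mid\omega(y),(Y_v)_{v\in U}\big)\le H\big(y\mid\omega(y),(S'_v)_{v\in U}\big).
\]
The right side is negligible by \eqref{ideal}. So the posterior mode given $\theta$, $\omega(y)$ and $(Y_v)_{v\in U}$ equals $y$ except with negligible probability.

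Compute this mode for every $\theta'\in\mathcal N$ and every feasible value of $\omega$. We obtain a list of at most $n^C$ pairs $(\theta',y')$, with $y'$ regular. The list depends only on the split and on $(Y_v)_{v\in U}$. It contains $(\theta,z_T)$ except with negligible probability.

\emph{Selection.}
Choose the element of the list with the largest likelihood for $(Y_v)_{v\in U'}$. These rows are independent of the list given the split and $y=z_T$. The Hellinger affinity of two laws is at most $1-\TV^2/2$. By \eqref{sep}, when $y$ is regular, a given element $(\theta',y')$ has likelihood at least that of $(\theta,y)$ with probability at most
\begin{equation}\label{aff}
\prod_{v\in U'}\big(1-c_1\min(1,uD_v(y,y'))\big),
\end{equation}
for a constant $c_1\in(0,1)$.

To bound this product, keep each node of $U'$ with probability $c_1$ and each pair with probability $u$. Let $\Omega$ be the following event: some node of $U'$ is kept, and for every $b$ the set $T_b$ is nonempty and the graph of kept pairs between $T_b$ and the kept nodes is connected. This event does not involve $y'$. By \eqref{perc}, $\P(\Omega^c)$ is negligible.

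For each $v$, fix a set of $D_v(y,y')$ nodes as in the definition of $D_v$. With conditional probability at least \eqref{aff}, no kept node $v$ has a kept pair to its set. In that case, $y$ and $y'$ induce the same partition on the kept neighbourhood of each kept node. If $\Omega$ also holds, then $y'$ is constant on each $T_b$ by connectivity. Its values on different $T_b$ are distinct, since a kept node has a kept neighbour in each of them. Hence $y'\sim y$.

It follows that, for all $y'\not\sim y$, the product \eqref{aff} is at most $\P(\Omega^c\mid\text{split},y)$. A union bound over the list shows that the partition of $T$ is recovered except with negligible probability.

\emph{The whole matrix.}
For each pair $i,j$, run this procedure with a split conditioned on $i,j\in T$. The conditioning multiplies the error probability by at most $9$. We thus decide whether $z(i)=z(j)$ for all pairs, with negligible total error.

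Except with negligible probability, every node has at least $\beta d_{\min}/6$ neighbours in each class. Every block then contains at least that many observed pairs. Average $\sigma Y$ over each block and round to $G_s$. The error probability for a block is at most $2e^{-u\beta d_{\min}/48}$, which is negligible.

\pfof{transfer}
Let $\mathcal M$ be the set of matrices $\Theta(Q,z)$ allowed in \eqref{crit}. For $M\in\mathcal M$, let $w(M)$ be the largest value of $e^{-\pen(z)}$ over its representations. Merging classes with identical rows preserves balance and does not increase the penalty. Moreover, $e^{-\pen(z)}=\max_\alpha\prod_i\alpha_{z(i)}$, with the maximum attained at the empirical proportions. Hence
\[
w(M)\le\sum_{\theta\in\mathcal N}\P_\theta(\Theta(Q,z)=M),\qquad1\le\sum_Mw(M)\le n^C .
\]
Let $\nu$ be the probability distribution proportional to $w$. By \eqref{gauss}, a matrix $M\sim\nu$ can be decoded from $Y=M/\sigma+g$, observed on $E$, with negligible error. So $H(M\mid Y)$ is negligible.

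In what follows, inner products and norms are taken over $E$. Define
\[
\Psi_M(\xi)=\log\sum_{M'\in\mathcal M}\frac{w(M')}{w(M)}\exp\Big(\frac{\langle\xi,M'-M\rangle-\|M'-M\|^2/2}{\sigma^2}\Big)\ge0 .
\]
By Bayes' formula, $\sum_M\nu(M)\E\Psi_M(\sigma g)=H(M\mid Y)$.

The labeling $z^*$ is balanced except with negligible probability. We claim that
\begin{equation}\label{dom}
\P\big(z^*\text{ is balanced},\ \Theta(\bar Q,z^*)=M\big)\le k!\,w(M)\le n^C\nu(M).
\end{equation}
Indeed, merge the identical rows of $\bar Q$. The merged labels are i.i.d. On the event in \eqref{dom}, each class has at least three nodes. So $i$ and $j$ have the same merged label exactly when $M_{il}=M_{jl}$ for all $l\ne i,j$. This leaves at most $k!$ merged labelings, each with probability at most $w(M)$.

Now condition on a balanced $z^*$, and let $M=\Theta(\bar Q,z^*)$. For $M'\in\mathcal M$, the entries of $\Delta=M'-M$ are multiples of $\eps$. Since $s$ is good, $2|\langle\Theta^*-M,\Delta\rangle|\le(1-1/J)\|\Delta\|^2$. Therefore
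\[
\|A-M'\|^2-\|A-M\|^2\ge\|\Delta\|^2/J-2\langle A-\Theta^*,\Delta\rangle .
\]
Put $\xi=J(A-\Theta^*)$, and note that $72J\rho=2\sigma^2/J$. If $\widehat\Theta^{(s)}=M'\ne M$, then the term indexed by $M'$ in $\Psi_M(\xi)$ is at least $1$. The term indexed by $M$ equals $1$. Thus
\begin{equation}\label{markov}
\P(\widehat\Theta^{(s)}\ne M\mid z^*)\le\E[\Psi_M(\xi)\mid z^*]/\log2 .
\end{equation}

We compare $\xi$ with $\sigma g$ by Lindeberg's replacement method. Let $f$ be $\Psi_M$ as a function of one coordinate $e$, with the others fixed. Then $\sigma^4f''$ and $\sigma^6f'''$ are the second and third central moments of $\Delta_e$ under a probability distribution on $\mathcal M$. Since $\Delta_e$ lies in an interval of length $3\rho$, we have $|f'''|\le(3\rho/\sigma^2)f''$. It follows that
\[
f''(0)e^{-3\rho|x|/\sigma^2}\le f''(x)\le f''(0)e^{3\rho|x|/\sigma^2}.
\]
The variable $\xi_e$ is centred, bounded by $J$, and has variance at most $J^2\rho$. Also, $3\rho J/\sigma^2\le\log2$ and $3\rho/\sigma\le1/2$. Taylor's formula gives
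\[
\E f(\xi_e)\le f(0)+J^2\rho f''(0),\qquad
\E f(\sigma g_e)\ge f(0)+18J^2\rho f''(0)\,\E\big[g_e^2(1-|g_e|/2)\big].
\]
The last expectation equals $1-\sqrt{2/\pi}>1/5$, so $\E f(\xi_e)\le\E f(\sigma g_e)$. Replacing the coordinates one at a time yields $\E[\Psi_M(\xi)\mid z^*]\le\E\Psi_M(\sigma g)$.

By \eqref{dom} and \eqref{markov}, the probability that $z^*$ is balanced and $\widehat\Theta^{(s)}\ne\Theta(\bar Q,z^*)$ is at most $n^CH(M\mid Y)$, which is negligible. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $\alpha^*$ be uniform. Put $x(1)=1$, $x(2)=-1$ and $x(a)=0$ for $a\ge3$. Define
\[
Q^\pm_{ab}=\rho/2\pm2\eps\,x(a)x(b)\in[\rho/4,3\rho/4].
\]
The divergence between Bernoulli laws with two such means is at most $(4\eps)^2/(\rho/16)=256t$. Choose the sign uniformly at random.

Let $(W,F)$ be an optimal cut. If $|W|\ge n-2$, replace it by the cut consisting of the pairs that contain node $1$, which costs at most $n-1\le\mu_t+1$. The nodes outside $W$ can now be split into sets $L,R$ in one of two ways.
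\begin{itemize}
\item Both sets are nonempty, and all observed pairs between them lie in $F$. Choose $i\in L$ and $j\in R$. Let $\iota$ exchange the labels $1$ and $2$ on $L$.
\item All observed pairs inside $L$ or inside $R$ lie in $F$, and $|L|\ge2$. Choose distinct $i,j\in L$. Let $\iota$ exchange the labels $1$ and $2$ on $L$, and also exchange $Q^+$ and $Q^-$.
\end{itemize}
In both cases, $\iota$ is a measure-preserving involution of the pair (sign, labels).

Let $B$ be the event that $x\circ z^*$ vanishes on $W$ and is nonzero at $i$ and $j$. It is invariant under $\iota$, and $\P(B)\ge3^{-|W|}4/k^2$. On $B$, the involution changes $\Theta^*_{ij}$ by $4\eps$ and changes no observed entry outside $F$.

We use the inequality $1-\TV\ge\frac12e^{-\KL}$ \cite[Lemma 2.6]{T}. For a point of $B$ and its image, it shows that the two conditional failure probabilities sum to at least $\frac12e^{-256t|F|}$. The average failure probability is therefore at least $k^{-2}3^{-|W|}e^{-256t|F|}\geq k^{-2}e^{-256(\mu_t+1)}$. \qed

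\subsection{Proof of Corollary \ref{rates}}

For the upper bound, take $\eps^2=C\rho\log(n)/\kappa$ with $C$ large. If $\eps>\rho$, use the zero estimator. Otherwise, Theorem \ref{upper} and \eqref{basic} show that $\widehat\Theta_\eps$ fails with probability at most $1/n$. Its error never exceeds $2\rho$, so its risk is at most $\eps^2+4\rho^2/n\le C\eps^2$.

For the lower bounds, use uniform labels and the matrix $Q^+$ above, which is also defined for $k=2$. Take $\eps^2=\rho t$, with $t=2^{-12}\min(\rho,\log(n)/\bar d)$ in (i) and $t=2^{-12}\min(\rho,\log(n)/h)$ in (ii). Let $z^0$ be a uniform labeling, which is revealed to the estimator.

(i) Let $V_0$ be the set of nodes with degree at most $2\bar d$ and $z^0$-label $1$ or $2$. With probability at least $1/2$, $|V_0|\ge\sqrt n$. Obtain $z^*$ by exchanging the labels $1$ and $2$ at a uniformly chosen node of $V_0$, if there is one. Then $z^*$ is uniform. When $|V_0|\geq3$, different choices give matrices at distance $4\eps$ in $\|\cdot\|_\infty$. Each data law has divergence at most $512\bar dt\le\log(n)/8$ from the law under $z^0$. By Fano's inequality, the risk is at least $\eps^2/4$.

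(ii) Split the nodes into $m=\lfloor n/(h+2)\rfloor\geq\sqrt n/2$ groups, with sizes between $h+2$ and $2(h+2)$. Observe all pairs inside each group, and $h$ disjoint pairs between consecutive groups. Then $\kappa\ge h$.

Draw independent uniform signs $s_1,\dots,s_m$. Obtain $z^*$ from $z^0$ by exchanging the labels $1$ and $2$ in the groups with $s_l=-1$. Given $z^0$, the products $s_ls_{l+1}$ are independent, and each affects only its own $h$ observations. The second moment of each posterior mean is at most the total variation distance between the two laws of these observations. This distance is at most $1-\frac12e^{-256ht}\le1-\frac12n^{-1/4}$.

For $|l-l'|\ge m/2$, the posterior mean of $s_ls_{l'}$ thus has second moment at most $(1-\frac12n^{-1/4})^{m/2}\le1/2$. So the Bayes risk of each entry joining these two groups is at least $2\eps^2(2/k)^2$. Such entries form a constant fraction of the matrix. \qed

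\subsection{Proof of Theorem \ref{var}}

Write $\mu=\mu_t$ and $\theta^*=(\alpha^*,Q^*)$. As before, assume that $\mu\ge C_0\log n$. We first show that, except with negligible probability,
\begin{equation}\label{post}
\sup_{\theta\in\mathcal P_1}\sum_{z\not\sim z^*}P_\theta(z,A)\le(2\,k!)^{-11}P_{\theta^*}(A).
\end{equation}
We then show that \eqref{post} implies
\begin{equation}\label{mass}
\widehat\tau\{z:z\sim z^*\}\ge0.9 .
\end{equation}

Under any parameter in $\mathcal P_1$, except with negligible probability, each class has at least three nodes and each node $v$ has at least $\alpha_0d_v/2$ neighbours in each class. Then, for all $a,b$,
\begin{equation}\label{blocks}
\sum_{i:z(i)=a}|N(i)\cap z^{-1}(b)|\ge\frac{\alpha_0}2\sum_{i:z(i)=a}d_i=\frac{\alpha_0}2\sum_j|N(j)\cap z^{-1}(a)|\ge\frac{\alpha_0^2|E|}2 .
\end{equation}
So every block contains at least $\alpha_0^2|E|/4$ observed pairs.

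Suppose that this holds for $z^*$, and that \eqref{mass} holds. Each node $i$ has another node $j$ in its class, and $\sum_a\widehat\tau^i_a\widehat\tau^j_a\ge0.9$. Hence the mode of each $\widehat\tau^i$ has mass at least $0.9$. Any two nodes are both at their modes with probability at least $0.81>0.1$, so this happens for some $z\sim z^*$. It follows that $\widehat z^{VAR}\sim z^*$.

In that case, $\widehat\Theta^{VAR}$ consists of the averages over the true blocks. Given $z^*$ satisfying \eqref{blocks}, each such average is unbiased and has variance at most $4\rho/(\alpha_0^2|E|)$. On the exceptional event, the error is at most $1$. This proves the theorem.

\pfof{post}
There is a set $\mathcal N'\subset\mathcal P_1$ of size at most $n^C$ such that every $\theta\in\mathcal P_1$ satisfies $P_\theta\le11P_{\theta'}$ pointwise for some $\theta'\in\mathcal N'$. To construct it, approximate $\alpha$ within $\alpha_0/n$ in each coordinate. Round each entry of $Q$ to a multiple of $n^{-2}$, upwards if it is at most $1/2$ and downwards otherwise. The likelihood ratio is at most $(1+1/n)^n(1-2/n^2)^{-n^2/2}\le4e$.

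Let $\rho'=\min(1,16\rho/\alpha_0^2)$ and $\eps=\delta/5$. Let $\widehat\Theta_\eps$ be the estimator of Theorem \ref{upper} for $\mathcal P_{\rho'}$. By \eqref{basic}, $\mu_{\eps^2/\rho'}\ge c\mu$. Let $\mathcal E=\{\sum_eA_e\le2\rho|E|\}$. Since $\rho|E|\ge td_{\min}\ge\mu$, Chernoff's bound shows that $\mathcal E^c$ has negligible probability under $\theta^*$. Define
\[
R(A)=\mathbf 1_{\mathcal E}\sum_{\theta=(\alpha,Q)\in\mathcal N'}\sum_zP_\theta(z,A)\,\mathbf 1\big\{\|\Theta(Q,z)-\widehat\Theta_\eps(A)\|_\infty>\eps\big\}.
\]
We claim that $\sum_AR(A)$ is negligible. For the terms with $\theta\in\mathcal P_{\rho'}$, this is Theorem \ref{upper}. For any other $\theta$, and labels satisfying \eqref{blocks}, the expected number of observed links is at least $4\rho|E|$. So $\mathcal E$ has negligible probability under $\theta$.

By Markov's inequality, $11R(A)\le(2\,k!)^{-11}P_{\theta^*}(A)$ except with negligible probability. We may also assume that $\mathcal E$ holds, that $\|\widehat\Theta_\eps-\Theta^*\|_\infty\le\eps$, and that each true class has at least three nodes.

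Suppose that $\|\Theta(Q,z)-\widehat\Theta_\eps\|_\infty\le\eps$. If $z(i)=z(j)$, then $|\Theta^*_{il}-\Theta^*_{jl}|\le4\eps<\delta$ for all $l\ne i,j$, so $z^*(i)=z^*(j)$. Since $z$ has at most $k$ classes and $z^*$ has exactly $k$, we get $z\sim z^*$. Thus every $z\not\sim z^*$ is counted in $R(A)$, and the left side of \eqref{post} is at most $11R(A)$.

\pfof{mass}
Let $\widehat{\mathcal J}$ be the maximal value of the objective. As in \cite{BCCZ,GK}, we use the fact that point masses are product distributions. It gives $P_\theta(z,A)\le e^{\widehat{\mathcal J}}$ for every $z$ and every admissible $\theta$.

Applying \eqref{post} at $\theta^*$ shows that $P_{\theta^*}(A)\le2\,k!\,e^{\widehat{\mathcal J}}$. Applying it at $\widehat\theta$, we get
\[
\sum_{z\sim z^*}P_{\widehat\theta}(z,A)\le k!\,e^{\widehat{\mathcal J}},\qquad
\sum_{z\not\sim z^*}P_{\widehat\theta}(z,A)\le(2\,k!)^{-10}e^{\widehat{\mathcal J}} .
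\]
Let $q=\widehat\tau\{z:z\not\sim z^*\}$. The log-sum inequality on these two sets gives
\[
\widehat{\mathcal J}\le\widehat{\mathcal J}+\log2+\log k!-10\,q\log(2\,k!).
\]
Hence $q\le1/10$, which is \eqref{mass}. \qed

\end{document}
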